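# The Dimension–Exponent Trade-off of Additive Strategies in Adaptive Social Learning with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning, agents track one of $H$ hypotheses by linearly diffusing $H-1$ log-belief ratios. For independent agents, the error probability is known to fall exponentially with the adaptation time. We ask how large this exponent can be made when the dependence across agents is unknown. We consider finite observation alphabets and all deterministic *additive* strategies, in which an agent forms an $m$-dimensional sum of arbitrary functions of individual observations and decides through convex regions. Their exponent is compared with the minimax exponent of an unrestricted centralized observer, in the worst case over the number of agents and their likelihoods.

First, the fraction of the minimax exponent that can be guaranteed is at most $2m/(m+\binom H2)$. This is tight up to a universal constant for $6H\le m\le\binom H2$. Hence no step-size, combination policy or choice of local scores lets log-linear belief diffusion guarantee more than the fraction $4/(H+2)$, and guaranteeing the full exponent takes exactly $\binom H2$ dimensions. Second, in the limit of uniformly weak signals the trade-off becomes a staircase. For every integer $q\ge1$, the dimension needed to guarantee a fixed fraction in $(1/(q+1)^2,\,1/q^2]$ is of order $H^{1+1/q}$.

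## I. Introduction and Motivation

In social learning, networked agents decide which of $H$ hypotheses explains their streaming data. Each agent stores a belief vector, corrects it with its latest observation, and averages it geometrically with the beliefs of its neighbors [2], [3].

The Adaptive Social Learning (ASL) strategy of Bordignon, Matta and Sayed [1] discounts old data through a step-size $\delta$, so that the agents can follow a changing hypothesis. Its error probability is exponentially small in $1/\delta$, and its adaptation time is of order $1/\delta$. The trade-off between the two is therefore governed by one number, the *error exponent per unit of adaptation time*.

The model in [1] allows the observations of different agents to be dependent, in a way that the agents do not know. The error exponents and the adaptation time, however, are derived under independence. Under independence it is natural to exchange beliefs, since $H-1$ sums of local log-likelihood ratios form a sufficient statistic. Without independence this justification disappears.

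A small example shows what goes wrong. A machine can run in three modes and is monitored by three agents, one for each pair of modes. An agent's binary sensor distinguishes its own two modes very reliably, and outputs a fair coin in the third. On rare occasions a common disturbance corrupts all the sensors. A belief vector has two degrees of freedom, so some comparison between two modes must give weight to the wrong sensors. That weight adds little information but amplifies the disturbance. We will see that, as the disturbance becomes rare, every log-linear belief strategy loses at least one fifth of the optimal exponent. With $100$ modes, it loses more than $96\%$.

One remedy is to diffuse more numbers. This work determines how many are needed by *additive* strategies with convex decision regions, a class that contains ASL under any step-size and any deterministic combination policy. For finite alphabets and unknown dependence, we obtain:

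- *i)* a single-letter formula for the best exponent in dimension $m$ (Theorem 1);
- *ii)* the worst-case law $m/H^2$, for $6H\le m\le\binom H2$, together with an explicit converse for every $m<\binom H2$ (Theorem 2);
- *iii)* the worst-case law for weak signals, which is a staircase with levels $1,\frac14,\frac19,\ldots$ reached at dimensions of order $H^2,H^{3/2},H^{4/3},\ldots$ (Theorem 3).

Earlier work on optimal performance in social learning mostly assumes independent agents. Hu et al. [4] optimize the ASL exponent over combination policies. For a fixed hypothesis, Huang and Wang [5] show that suitably weighted beliefs attain the centralized exponent, while Carpentiero et al. [6] identify an unavoidable constant-factor loss in the error probability. The authors of [6] also ask what can be gained by spending more communication and memory than one belief vector. Our results address a version of that question in which the exponent itself is at stake. Dependent observations are allowed in [2] and [7], which analyze given pooling rules.

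Our unrestricted benchmark comes from de Oliveira, Ishii and Lin [8]. For two hypotheses, they show that the worst dependence is described by the Blackwell supremum of the sources [9], and that a robust decision can be assembled from threshold comparisons, each assigned to its best source. They also bound the number of sources needed for a one-shot decision. Here the constrained resource is instead the dimension of a statistic that may mix all sources over time. Multiple tests are built from pairwise tests between convex sets in [10].

The powers $H^{1+1/q}$ are familiar from graph spanners [11] and metric embeddings [12], where matching lower bounds for all $q$ are tied to the girth conjecture of Erdős. Our problem requires only graphs with boundedly many short paths between any two vertices. Conlon [13] constructed such graphs, so the staircase is unconditional.

## II. Background and Problem Formulation

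Let $\Theta=\{1,\ldots,H\}$ with $H\geq2$, and let $M=\binom H2$. At time $i=1,2,\ldots$, agent $k\in\{1,\ldots,N\}$ observes $\boldsymbol\xi_{k,i}\in\mathcal X_k$, whose law under hypothesis $\theta$ is $L_k(\cdot|\theta)$. A *model* is a choice of $N$ and of likelihoods satisfying the next two assumptions.

**Assumption 1 (Finite alphabets).** Each $\mathcal X_k$ is finite, and all likelihoods are strictly positive. □

**Assumption 2 (Global identifiability).** For all $\theta\ne\theta'$, some agent has $L_k(\cdot|\theta)\ne L_k(\cdot|\theta')$. □

Let $\Pi_\theta$ be the set of laws on $\mathcal X=\prod_k\mathcal X_k$ with marginals $L_k(\cdot|\theta)$. Nature fixes an unknown $P_\theta\in\Pi_\theta$ for each $\theta$. The vectors $\boldsymbol\xi_i=(\boldsymbol\xi_{k,i})_k$ are independent over time, and $\boldsymbol\xi_i\sim P_\theta$ when $\theta$ is in force at time $i$.

The network is described by a primitive left-stochastic matrix $A=[a_{\ell k}]$ with Perron eigenvector $\pi$. By the Perron–Frobenius theorem, there are $\kappa>0$ and $\beta<1$ such that
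$$\big|[A^j]_{\ell k}-\pi_\ell\big|\le\kappa\beta^j\qquad\text{for all }j,\ell,k.\tag{1}$$

Let $\boldsymbol z_{k,i}\in\mathbb R^{H-1}$ collect the log-belief ratios of agent $k$ relative to hypothesis $H$, and let $g_\ell$ collect the corresponding log-likelihood ratios of agent $\ell$. Then ASL reads
$$\boldsymbol z_{k,i}=\sum_\ell a_{\ell k}\big[(1-\delta)\boldsymbol z_{\ell,i-1}+\delta\,g_\ell(\boldsymbol\xi_{\ell,i})\big].\tag{2}$$

### A. Adaptation and Learning

A *strategy* specifies, for each target adaptation time $T$, how every agent selects a hypothesis at every time from the data generated so far. Failure to select one counts as an error. Let $p(T)$ be the supremum of the error probability over:

- all agents and all times $i\ge T$;
- all hypothesis sequences that are constant on $\{i-T+1,\ldots,i\}$;
- all choices of $P_\theta\in\Pi_\theta$.

The *exponent* of the strategy is
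$$\liminf_{T\to\infty}-\frac1T\log p(T).\tag{3}$$
We denote by $R^\star$ its supremum over all strategies, including nonlinear and centralized ones.

## III. Additive Strategies

**Definition 1 (Additive strategy).** A strategy is *additive of dimension $m$* if agent $k$ at time $i$ forms
$$\boldsymbol z_{k,i}=\sum_{j=1}^{i}\sum_{\ell=1}^N g_{\ell,j}^{k,i}(\boldsymbol\xi_{\ell,j})\in\mathbb R^m\tag{4}$$
and selects $\theta$ when $\boldsymbol z_{k,i}\in\mathcal R^{k,i}_\theta$, where these regions are disjoint and convex. The maps and regions are deterministic. They may depend arbitrarily on $T$ and on the model. □

Let $R_m$ be the supremum of (3) over this class.

Unrolling (2) shows that ASL with belief maximization is additive of dimension $H-1$. The same is true with agent-dependent or time-varying step-sizes, deterministic time-varying combination matrices, delays, or any replacement for the log-likelihoods. Definition 1 imposes no communication constraint, so our converse bounds hold on every network.

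For achievability, one recursion will suffice. Call $g:\mathcal X\to\mathbb R^m$ *additive* if $g(\xi)=\sum_\ell g_\ell(\xi_\ell)$. Given such a map, set $\boldsymbol z_{k,0}=0$ and
$$\boldsymbol z_{k,i}=\sum_\ell a_{\ell k}\left[\boldsymbol z_{\ell,i-1}+\frac{g_\ell(\boldsymbol\xi_{\ell,i})-g_\ell(\boldsymbol\xi_{\ell,i-T})}{T\pi_\ell}\right],\tag{5}$$
where the subtracted term is absent for $i\le T$. Each agent stores its own last $T$ observations and transmits $m$ numbers per round. Division by $\pi_\ell$ compensates for unequal centralities, as in [5]. The map $g$ is designed offline from the likelihoods.

Some restriction on the decision rule is unavoidable, because a single noiseless real number can encode all the data in its digits. Convexity is not the only restriction that works. Appendix A shows that the converse bounds also hold for arbitrary measurable regions, provided the statistic is read in Gaussian noise that dominates the influence of a single time step. For (2), any noise level much larger than $\delta$ suffices.

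## IV. Statistical Descriptors of the Learning Performance

### A. Collisions

Write $D$ for the Kullback–Leibler divergence, and define
$$\mathcal K_\theta(r)=\{\nu:\ D(\nu\|P)\le r\text{ for some }P\in\Pi_\theta\}.$$
This is a compact convex set of laws on $\mathcal X$. We say that distinct hypotheses $\theta,\theta'$ *collide under $g$ at level $r$* if
$$\mathbb E_\nu g=\mathbb E_{\nu'}g\quad\text{for some }\nu\in\mathcal K_\theta(r),\ \nu'\in\mathcal K_{\theta'}(r).$$
The colliding pairs are the edges of the *collision graph* on $\Theta$. Let $r(g)$ be the infimum of the levels at which this graph has an edge.

**Theorem 1 (Best exponent in dimension $m$).** *For every model,*
$$R_m=\sup\{r(g):\ g:\mathcal X\to\mathbb R^m\text{ additive}\}.$$
*On every network, recursion (5) attains exponents arbitrarily close to $R_m$.*

*Proof:* See Appendix A. ∎

In particular, nothing is gained by varying the maps over time, for instance by letting different comparisons take turns in one coordinate.

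### B. Efficiency

Let $C(P,Q)=-\min_{0\le s\le1}\log\sum P^{1-s}Q^s$ be the Chernoff information. For a pair $e=\{\theta,\theta'\}$, let $C_e$ be its minimum over $\Pi_\theta\times\Pi_{\theta'}$. The following benchmark is a consequence of the decomposition in [8].

**Property 1 (Unrestricted benchmark).** *For every model, $R^\star=R_M=\min_eC_e\in(0,\infty)$.*

*Proof:* See Appendix B. ∎

Our subject is what happens below dimension $M$. We define the guaranteed efficiency
$$\mathrm{Eff}(H,m)=\inf\frac{R_m}{R^\star},$$
where the infimum is over all models with $H$ hypotheses. We define $\mathrm{Eff}_\epsilon(H,m)$ in the same way, but over the models satisfying
$$\left|\log\frac{L_k(\xi|\theta)}{L_k(\xi|\theta')}\right|\le\epsilon\qquad\text{for all }k,\xi,\theta,\theta'.\tag{6}$$

## V. Worst-Case Analysis

### A. Arbitrary Signals

**Theorem 2 (Linear law).**

*i) For $1\le m\le M$,*
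$$\mathrm{Eff}(H,m)\le\frac{2m}{m+M}.\tag{7}$$

*ii) There is a universal constant $c>0$ such that, for $6H\le m\le M$,*
$$\mathrm{Eff}(H,m)\ge c\,\frac m{H^2}.\tag{8}$$

*Proof:* See Appendix D. ∎

Three comments are in order.

*– Beliefs.* For $m=H-1$, the bound in (7) equals $4/(H+2)$. Thus ASL, with all the variations listed in Sec. III, can fall short of the optimal exponent by a factor of order $H$.

*– Exact threshold.* The bound in (7) is below one for every $m<M$. Together with Property 1, this shows that $\mathrm{Eff}(H,m)=1$ if and only if $m\ge\binom H2$.

*– Role of dependence.* If the agents are known to be independent, $H-1$ dimensions attain the optimal exponent (Appendix B). In contrast, (7) persists for a fixed family of dependent joint laws even when these laws are *revealed* to the designer (Appendix D). Estimating the dependence therefore cannot remove this loss.

### B. Weak Signals

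The models behind (7) have highly informative observations. When each observation carries little information, a different law applies.

**Theorem 3 (Staircase law).** *For every integer $q\ge1$ there is a constant $c_q$ such that the following hold for all $H\geq 2$, $m\ge1$ and $\epsilon>0$.*

*i) The efficiency satisfies*
$$\mathrm{Eff}_\epsilon(H,m)\le\left(\frac1{q+1}+c_q\frac m{H^{1+1/q}}\right)^2.\tag{9}$$

*ii) If $m\ge18qH^{1+1/q}$, then*
$$\mathrm{Eff}_\epsilon(H,m)\ge\frac{e^{-6\epsilon}}{q^2}.\tag{10}$$

*Proof:* See Appendix E. ∎

Let $\mathrm{Eff}_0=\lim_{\epsilon\downarrow0}\mathrm{Eff}_\epsilon$, which exists by monotonicity.

**Corollary 1 (Dimension for a prescribed efficiency).** *Let $1/(q+1)^2<\alpha\le1/q^2$. The smallest $m$ with $\mathrm{Eff}_0(H,m)\ge\alpha$ satisfies*
$$\frac1{c_q}\left(\sqrt\alpha-\frac1{q+1}\right)H^{1+1/q}\le m\le\big\lceil18qH^{1+1/q}\big\rceil.$$

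*Proof:* Let $\epsilon\downarrow0$ in (9) and (10). ∎

The first steps are as follows.

| Target efficiency | Order of the required dimension |
|---|---|
| $(1/4,\ 1]$ | $H^2$ |
| $(1/9,\ 1/4]$ | $H^{3/2}$ |
| $(1/16,\ 1/9]$ | $H^{4/3}$ |

For example, as $H\to\infty$, dimensions $H^{1.51}$ and $H^{1.99}$ both guarantee one quarter of the optimal exponent and no more. Since (9) holds for every $q$, the efficiency in dimension $O(H)$ tends to zero for every $\epsilon>0$.

## VI. Illustrative Examples

Both converse bounds come from models with $N=M$ agents, one for each pair $a$ of hypotheses. Every agent observes a sign in $\{-1,+1\}$, so a model is determined by its mean vectors.

### A. Reliable Specialists

For $a=\{\theta,\theta'\}$ with $\theta<\theta'$, put $u_a(\theta)=1$, $u_a(\theta')=-1$, and $u_a(\vartheta)=0$ for all other $\vartheta$. The mean vector under $\vartheta$ is $(1-\eta)u(\vartheta)$, where $0<\eta\le1/2$.

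This is the example of Sec. I. A rank argument will show that, in dimension $m$, the reading of some specialist can be imitated by changing every reading by at most $m/M$. A common disturbance on a fraction $m/(m+M)$ of the samples then makes two hypotheses collide. For an unrestricted observer, the required fraction is one half.

### B. Weak Specialists on a Graph

Let $\Gamma$ be a graph on $\Theta$ in which any two vertices are joined by at most $t$ paths of length at most $q$. For $a=\{\theta,\theta'\}$ with $\theta<\theta'$, form a set $F_a$ by taking one edge from each such path. Put
$$u_a(\vartheta)=\min\left\{1,\ \frac{\operatorname{dist}_{\Gamma-F_a}(\theta,\vartheta)}{q+1}\right\}.\tag{11}$$
The mean vector under $\vartheta$ is $\eta\,u(\vartheta)$, with $\eta$ small.

We have $u_a(\theta)=0$ and $u_a(\theta')=1$, so every pair has an agent that separates it by $\eta$. Across an edge outside $F_a$, however, $u_a$ changes by at most $1/(q+1)$. Each agent thus does better than $\eta/(q+1)$ on at most $t$ edges of $\Gamma$. The exponent is quadratic in the separation, which produces the level $1/(q+1)^2$.

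## VII. Concluding Remarks

Under unknown dependence, the size of the belief vector limits how far the adaptation–learning trade-off of ASL can be improved. Within the additive class and in the worst case, a constant fraction of the optimal exponent requires a number of statistics quadratic in $H$. For weak signals, each fixed fraction has its own polynomial cost, which is always superlinear.

These statements have three limits. They are worst-case results, and their examples use $\binom H2$ agents. The constant in (8) has not been optimized, and (8) is not claimed for $m<6H$. Finally, the converse bounds do not cover nonlinear combination rules such as the min-rule of [18]. Lower bounds for such rules would call for a different measure of message size.

## Appendix A

*Proof of Theorem 1.*

**Achievability.** Fix $g$ and $0\le r<r(g)$. The sets $\{\mathbb E_\nu g:\nu\in\mathcal K_\theta(r)\}$ are compact, convex and disjoint. As decision regions, take their $\gamma$-neighborhoods, with $\gamma>0$ small enough to keep them disjoint.

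Unroll (5) and replace each $[A^j]_{\ell k}$ by $\pi_\ell$. The sum telescopes to $\mathbb E_{\hat\nu}g$, where $\hat\nu$ is the empirical law of the last $T$ observation vectors. By (1), the replacement changes $\boldsymbol z_{k,i}$ by $O(1/T)$, uniformly in $i$ and in the data.

For large $T$, an error under $\theta$ therefore implies $D(\hat\nu\|P_\theta)>r$. The method of types [17] gives $p(T)\le(T+1)^{|\mathcal X|}e^{-Tr}$.

**Converse.** Let $r>\sup_gr(g)$. Fix an additive strategy, $T$, an agent $k$ and a time $i\ge T$. Sum the maps in (4) over the last $T$ instants:
$$g(\xi)=\sum_{j=i-T+1}^i\sum_\ell g^{k,i}_{\ell,j}(\xi_\ell).$$
Some $\theta,\theta'$ collide under $g$ at level $r$. Let $\nu,\nu'$ be the colliding laws, and let $P\in\Pi_\theta$ and $P'\in\Pi_{\theta'}$ satisfy $D(\nu\|P)\le r$ and $D(\nu'\|P')\le r$.

Mix $\nu$ and $\nu'$ with the uniform law, giving it weight $\gamma$. Mix $P$ and $P'$, with the same weight, with fixed strictly positive members of $\Pi_\theta$ and $\Pi_{\theta'}$. The two means of $g$ still agree. By convexity, the two divergences are at most $r+b_1\gamma$, where $b_1$ depends only on the model. All four laws are now bounded below by some $p_0>0$ independent of $T$.

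Let $\theta$ be in force until time $i-T$, and condition on the data up to that time. The statistic $\boldsymbol z=\boldsymbol z_{k,i}$ has the same mean $\bar z$ under $\nu^{\otimes T}$ and $\nu'^{\otimes T}$. The point $\bar z$ lies outside at least one of the two decision regions, say $\mathcal R_\theta$. We claim that
$$\nu^{\otimes T}[\boldsymbol z\notin\mathcal R_\theta]\ge p_1\triangleq\frac1{4(3+1/p_0)}.\tag{12}$$

Let $\mathcal A$ be the affine hull of the possible values of $\boldsymbol z$. The claim is trivial if $\mathcal R_\theta\cap\mathcal A$ is empty. Otherwise, there is a nonconstant affine function on $\mathcal A$ that vanishes at $\bar z$ and is nonnegative on $\mathcal R_\theta\cap\mathcal A$. Its value $Z$ at $\boldsymbol z$ is a nondegenerate sum of independent centered variables.

Each summand $Y$ has atoms of mass at least $p_0$, so $\mathbb EY^4\le(\mathbb EY^2)^2/p_0$. Hence $\mathbb EZ^4\le(3+1/p_0)(\mathbb EZ^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
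$$\frac{(\mathbb EZ^2)^3}{\mathbb EZ^4}\le(\mathbb E|Z|)^2=4(\mathbb EZ_-)^2\le4\,\mathbb EZ^2\ \mathbb P[Z<0],$$
which proves (12).

By Chebyshev's inequality,
$$\log\frac{\nu^{\otimes T}}{P^{\otimes T}}\le T(r+b_1\gamma)+b_2\sqrt T$$
outside an event of $\nu^{\otimes T}$-probability at most $p_1/2$, where $b_2$ depends only on $p_0$. Therefore
$$P^{\otimes T}[\boldsymbol z\notin\mathcal R_\theta]\ge\frac{p_1}2\,e^{-T(r+b_1\gamma)-b_2\sqrt T}.$$
For every past, the two conditional error probabilities thus sum to at least the right-hand side. Averaging over the past gives the same lower bound on $2p(T)$. Let $T\to\infty$ and then $\gamma\to0$. ∎

We record two extensions. First, the proof is unchanged if each $\Pi_\theta$ is replaced by a single strictly positive law.

Second, suppose that arbitrary disjoint measurable regions are applied to $\boldsymbol z+\sigma_T\boldsymbol n$, with $\boldsymbol n$ an independent standard Gaussian vector. Suppose also that changing the data at one instant moves $\boldsymbol z$ by at most $d_T=o(\sigma_T)$. One of the two regions has probability at most $1/2$ under $\bar z+\sigma_T\boldsymbol n$. Under the corresponding law $\nu^{\otimes T}$, we have $\|\boldsymbol z-\bar z\|\le2d_T\sqrt T$ with probability at least $3/4$. On that event, the Neyman–Pearson lemma bounds the conditional error probability below by the standard Gaussian tail at $2d_T\sqrt T/\sigma_T$, which is $e^{-o(T)}$. The same change of measure gives the same converse.

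## Appendix B

We repeatedly use the variational inequality
$$\mathbb E_\nu Y\le D(\nu\|P)+\log\mathbb E_Pe^Y.\tag{13}$$

The next lemma puts the threshold decomposition of [8] in the form that we need. Its last part is a pointwise version of the classical comonotone bound [16].

**Lemma 1 (Scores for one pair).** *Fix $e=\{\theta,\theta'\}$. Let $x_\ell=\log[L_\ell(\cdot|\theta)/L_\ell(\cdot|\theta')]$ and $b=\max_{\ell,\xi}|x_\ell(\xi)|$. There are strictly positive laws $\bar P,\bar Q$ on a finite set, with $X=\log(\bar P/\bar Q)\in[-b,b]$, and a linear map $f\mapsto S_f$ from Lipschitz functions on $[-b,b]$ to additive functions on $\mathcal X$, such that:*

*P1) $C(\bar P,\bar Q)=C_e$, and the minimum defining $C_e$ is attained.*

*P2) $\mathbb E_PS_f=\mathbb E_{\bar P}f(X)$ for all $P\in\Pi_\theta$, and $\mathbb E_QS_f=\mathbb E_{\bar Q}f(X)$ for all $Q\in\Pi_{\theta'}$.*

*P3) If $f$ is monotone, then $\min f\le S_f\le\max f$, and $\varphi(S_f)\le S_{\varphi\circ f}$ for every smooth convex $\varphi$.*

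*Proof.* For two laws, put $h_{P,Q}(s)=\sum(P-sQ)_+$ for $s\ge0$. Blackwell's theorem for two hypotheses [15] states that some channel maps $(P,Q)$ to $(P',Q')$ if and only if $h_{P,Q}\ge h_{P',Q'}$.

Let $h_\ell$ be this function for the two likelihoods of agent $\ell$, and let $h=\max_\ell h_\ell$. The function $h$ is convex and piecewise linear. It equals $1-s$ on $[0,e^{-b}]$ and vanishes on $[e^b,\infty)$. At each kink $y$, let $\bar Q(y)$ be the jump in slope and set $\bar P(y)=y\bar Q(y)$. These are probability laws, and $h_{\bar P,\bar Q}=h$.

Since $h\ge h_\ell$, there is a channel from $(\bar P,\bar Q)$ to each agent. Applying these channels independently produces a pair in $\Pi_\theta\times\Pi_{\theta'}$. Conversely, every pair in that set has $h_{P,Q}\ge h$, and so can be mapped to $(\bar P,\bar Q)$. Data processing gives P1).

For all but finitely many $\tau$, there is an agent $\ell(\tau)$ such that $h$ and $h_{\ell(\tau)}$ coincide and are affine near $e^\tau$. Choose $\ell(\tau)$ piecewise constant, and let $\mathcal B_\tau=\{x_{\ell(\tau)}>\tau\}$. Comparing intercepts and slopes gives
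$$P(\mathcal B_\tau)=\bar P[X>\tau],\qquad Q(\mathcal B_\tau)=\bar Q[X>\tau].$$
Define
$$S_f=f(-b)+\int_{-b}^b\mathbb 1_{\mathcal B_\tau}f'(\tau)\,d\tau.\tag{14}$$
This function is additive and satisfies P2).

By linearity, it suffices to prove P3) for nondecreasing $f$. The bounds on $S_f$ are immediate. Let $s(\tau)$ be (14) with upper limit $\tau$, so that $s(\tau)\le f(\tau)$. Almost everywhere,
$$(\varphi\circ s)'=\varphi'(s)\,\mathbb 1_{\mathcal B_\tau}f'\le\mathbb 1_{\mathcal B_\tau}(\varphi\circ f)'.$$
Integration completes the proof. ∎

*Proof of Property 1.* Chernoff's theorem [17], applied at time $T$ to a minimizing pair, gives $R^\star\le C_e$. Assumptions 1 and 2 give $0<C_e<\infty$.

For achievability, let $g$ have one coordinate $S=S_{\mathrm{id}}$ for each pair. Suppose that $e$ collides at level $r$, and let $y$ be the common mean of its coordinate. Choose $s\in[0,1]$ with
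$$\mathbb E_{\bar P}e^{-sX}=\mathbb E_{\bar Q}e^{(1-s)X}=e^{-C_e}.$$
By (13), P2) and P3), we have $-sy\le r-C_e$ and $(1-s)y\le r-C_e$. One of the left-hand sides is nonnegative, so $r\ge C_e$. Theorem 1 gives $R_M\ge\min_eC_e$. ∎

For agents known to be independent, the same calculation applies with $S$ equal to the joint log-likelihood ratio. All these ratios are linear combinations of $H-1$ additive functions, so dimension $H-1$ is then optimal.

## Appendix C

The first lemma below drives both converse bounds. It uses a trace argument familiar from the theory of widths [19].

**Lemma 2 (Some direction can be imitated).** *Let $(b_e)_{e\in E}$ be a nonempty finite family of vectors in $\mathbb R^N$ with $\sum_e|b_e(a)|\le t$ for every coordinate $a$. For every $m\times N$ matrix $G$, there are $e\in E$ and $y\in\mathbb R^N$ such that*
$$Gy=Gb_e,\qquad\|y\|_\infty\le tm/|E|.$$

*Proof.* Let $\rho_e=\min\{\|y\|_\infty:Gy=Gb_e\}$. By duality, $\rho_e=\langle w_e,b_e\rangle$ for some $w_e$ in the row space of $G$ with $\|w_e\|_1\le1$.

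The matrix $[\langle w_e,b_{e'}\rangle]_{e,e'}$ has rank at most $m$ and absolute row sums at most $t$. It therefore has at most $m$ nonzero eigenvalues, each of modulus at most $t$. Its trace $\sum_e\rho_e$ is at most $tm$. ∎

The second lemma drives both achievability bounds. Part a) rests on a path count of the kind used for theta graphs [14]. Part b) adapts the greedy spanner argument of [11].

**Lemma 3 (Few pairs suffice).** *For each pair $e$ of hypotheses, let $U_e$ be a graph on $\Theta$. Call a set $F$ of pairs separating if no edge belongs to all the graphs $U_e$, $e\in F$.*

*a) If the two elements of every $e$ are at distance greater than $q$ in $U_e$, there is a separating set of size at most $18qH^{1+1/q}$.*

*b) If these distances are greater than $2d-1$, there is a separating set of size at most $H^{1+1/d}+H$.*

*Proof.* In both parts we start with the complete graph $U$, and repeatedly select a pair $e$ and replace $U$ by $U\cap U_e$. We use the fact that a graph with $H$ vertices and $x>0$ edges has a subgraph of minimum degree at least $x/H$.

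**Part a).** For $q=1$, take all pairs. For $q\ge2$, always select the pair that deletes the most edges. Suppose that $U$ has $x\ge1$ edges and that this step deletes $t$ of them. Then $t\ge1$, since selecting an edge of $U$ deletes that edge.

Let $n_j$ be the largest number of paths of length $j$ in $U$ from one given vertex to another, so that $n_0=n_1=1$. Every path of length at most $q$ between the elements of a pair $e$ uses an edge of $U\setminus U_e$, and there are at most $t$ such edges. Choosing this edge, its direction and its position gives
$$n_j\le2t\sum_{l=0}^{j-1}n_l\,n_{j-1-l},\qquad2\le j\le q.$$
By induction, $n_j\le\mathrm{Cat}_j\,(2t)^{j-1}$ for $1\le j\le q$, where $\mathrm{Cat}_j\le4^j$ is the Catalan number. Thus $n_q\le8^qt^{q-1}$.

If $x\ge2qH$, some vertex starts at least $(x/2H)^q$ paths of length $q$. Hence $(x/2H)^q\le H8^qt^{q-1}$, that is,
$$t\ge(x/x_0)^{q/(q-1)},\qquad x_0=16H^{1+1/q}.$$

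Let $w(s)=\min\{1,(x_0/s)^{q/(q-1)}\}$. Each such step satisfies $\int_{x-t}^xw\ge t\,w(x)\ge1$, while $\int_0^\infty w=qx_0$. After at most $qx_0$ steps, fewer than $2qH$ edges remain. At most $2qH$ further steps delete them.

**Part b).** Always select an edge of the current graph $U$. Suppose that the selected edges contain a cycle of length at most $2d$, and let $e$ be its earliest edge. The other edges of the cycle survived the selection of $e$. They form a path of length at most $2d-1$ in $U_e$ between the elements of $e$, which is a contradiction.

Hence, in the graph of selected edges, the paths of length $d$ from any vertex have distinct endpoints. More than $H^{1+1/d}+H$ edges would give a subgraph of minimum degree above $H^{1/d}+1$, and so more than $H$ such paths. ∎

We apply Lemma 3 as follows. Each pair $e$ is assigned an additive map, and $U_e$ is the collision graph of that map at a common level $r$. Stacking the maps of a separating set gives a map with no collision at level $r$.

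## Appendix D

*Proof of Theorem 2, part i).* Consider the model of Sec. VI-A. For each pair, its own agent has Bhattacharyya coefficient at most $\sqrt{2\eta}$. By Property 1 and data processing,
$$R^\star\ge\tfrac12\log\frac1{2\eta}.\tag{15}$$

Every additive map on $\{-1,1\}^M$ has the form $g(\xi)=G\xi+g_0$. Put $\rho=m/M$. Lemma 2, applied to the standard basis vectors $1_e$, gives a pair $e=\{\theta,\theta'\}$ with $\theta<\theta'$ and a vector $y$ such that
$$Gy=G1_e,\qquad\|y\|_\infty\le\rho.$$
The supports of $u(\theta)$ and $u(\theta')$ meet only at $e$. We can therefore complete these two vectors to sign vectors $v,v'$ with $v-v'=2\cdot1_e$.

Define a law $P$ through two independent hidden variables, a fair sign $\sigma$ and a disturbance that occurs with probability $\eta$:

- without the disturbance, $\xi=u(\theta)+\sigma(v-u(\theta))$;
- with the disturbance, the signs are drawn independently with mean vector $-\sigma y/\rho$.

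The mean is $(1-\eta)u(\theta)$, so $P\in\Pi_\theta$.

Obtain $\nu$ by fixing $\sigma=1$ and changing the disturbance probability to
$$\omega=\frac\rho{1+\rho}=\frac m{m+M}.$$
Data processing from the hidden variables gives
$$D(\nu\|P)\le\omega\log(1/\eta)+\log4.$$
Since $\omega/\rho=1-\omega$, the mean of $\nu$ is $(1-\omega)(v-y)$.

The same construction for $\theta'$, with $v'$ and $-y$, gives a law $\nu'$ with the same divergence bound and mean $(1-\omega)(v'+y)$. The two means differ by $2(1-\omega)(1_e-y)$, which lies in the kernel of $G$. The pair therefore collides, and Theorem 1 yields
$$R_m\le\omega\log(1/\eta)+\log4.$$
Dividing by (15) and letting $\eta\to0$ proves (7). ∎

To verify the comment on known dependence, fix the following law $P_\vartheta$ for each $\vartheta$. With probability $1-\eta$, draw a uniform completion of $u(\vartheta)$ to a sign vector. With probability $\eta$, draw a uniform sign vector. Then $P_\theta(v)\ge2^{-M}$, and $P_\theta\ge\eta2^{-M}$ everywhere. The law $\nu$ above satisfies
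$$D(\nu\|P_\theta)\le\omega\log(1/\eta)+M\log2,$$
and similarly for $\nu'$. The same limit follows.

*Proof of Theorem 2, part ii).* Put $B=R^\star/2$ and $n=\lceil2H^2/m\rceil$, so that $4\le n\le3H^2/m$. It suffices to show that $R_m\ge c'B/n$ for a universal $c'>0$.

For each pair, the function $s\mapsto\log\mathbb E_{\bar P}e^{-sX}$ is convex, vanishes at $0$ and $1$, and has minimum $-C_e$. Its value at $1/2$ is therefore at most $-C_e/2$, so
$$\sum\sqrt{\bar P\bar Q}\le e^{-B}.\tag{16}$$

**Case 1: $B\ge\log(2n)$.** Here we merge up to $n$ comparisons into each coordinate. For each ordered pair $(\theta,\theta')$, let $W_{\theta\theta'}=S_f$ with $f(\tau)=\max\{-\tau,0\}/2$. By Lemma 1 and (16), for all $P\in\Pi_\theta$ and $Q\in\Pi_{\theta'}$,
$$W_{\theta\theta'}\ge0,\qquad\mathbb E_Pe^{W_{\theta\theta'}}\le1+e^{-B},\qquad\mathbb E_Qe^{-W_{\theta\theta'}}\le e^{-B}.$$

For each $\theta$, split the other hypotheses into $\lceil(H-1)/n\rceil$ groups of size at most $n$. Each group contributes one coordinate $Y$, the average of $W_{\theta\theta'}$ over its members $\theta'$. The dimension is at most $H^2/n+H\le m$. By Jensen's inequality, $\mathbb E_Pe^Y\le1+e^{-B}$ for $P\in\Pi_\theta$.

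Suppose that $\theta,\theta'$ collide at level $r$ through $\nu,\nu'$, and let $Y$ be the coordinate containing $W_{\theta\theta'}$. Two applications of (13) give
$$\frac{B-r}n\le\frac{\mathbb E_{\nu'}W_{\theta\theta'}}n\le\mathbb E_{\nu'}Y=\mathbb E_\nu Y\le r+e^{-B}.$$
Thus $(n+1)r\ge B-1/2\ge B/2$, and $R_m\ge B/(2n+2)$.

**Case 2: $B<\log(2n)$.** Here we discard most comparisons. For $e=\{\theta,\theta'\}$, use the two coordinates $S=S_f$ and $V=S_{f^2}$, with $f(\tau)=\tanh(\tau/2)$. By P3) and (14), $S^2\le V\le2$. Put
$$\Delta=\sum\frac{(\bar P-\bar Q)^2}{\bar P+\bar Q}\ge\sum\big(\sqrt{\bar P}-\sqrt{\bar Q}\big)^2\ge2(1-e^{-B}).$$
Since $f(X)=(\bar P-\bar Q)/(\bar P+\bar Q)$, the means of $S$ under $\theta$ and $\theta'$ differ by $\Delta$. The mean of $V$ under $\theta$ is at most $\Delta$.

For any laws with $D(\nu\|P)\le r$, we have $\|\sqrt\nu-\sqrt P\|_2\le\sqrt r$. The triangle and Cauchy–Schwarz inequalities then give
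$$\begin{aligned}\big|\sqrt{\mathbb E_\nu V}-\sqrt{\mathbb E_PV}\big|&\le\sqrt{2r},\\|\mathbb E_\nu S-\mathbb E_PS|&\le\sqrt r\,\big(\sqrt{\mathbb E_\nu V}+\sqrt{\mathbb E_PV}\big).\end{aligned}\tag{17}$$

Suppose that the collision graph of $(S,V)$ at level $r$ contains a path of length at most $q$ from $\theta$ to $\theta'$. The mean of an additive function is the same for all laws in a given $\Pi_\vartheta$. The path therefore links the means under $\theta$ to the means under $\theta'$ by at most $2q$ steps of the form (17). After $j$ steps, the square root of the mean of $V$ is at most $\sqrt\Delta+j\sqrt{2r}$. Summing the changes in the mean of $S$ gives
$$\Delta\le4q\sqrt{r\Delta}+4\sqrt2\,q^2r.$$
This inequality fails for $r\le\Delta/(36q^2)$.

Take $q=2d-1$ and apply Lemma 3 b) at level $(1-e^{-B})/(72d^2)$. Provided that $m\ge2(H^{1+1/d}+H)$, we obtain
$$R_m\ge\frac{1-e^{-B}}{72d^2}\ge\frac B{72d^2\,(1+\log(2n))}.\tag{18}$$

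If $m\ge4H^{3/2}$, choose $d=2$. Otherwise choose $d=\lceil\log_2H\rceil$, which is admissible because $m\ge6H$. In the latter case $n>\sqrt H/2$. In both cases, therefore, $d\le1+2\log_2(2n)$. The denominator in (18) is $O(\log^3n)$, which is at most a universal constant times $n$. ∎

## Appendix E

*Proof of Theorem 3, part i).*

**The graph.** Conlon [13] proved the following. For every $q\ge2$ there is an integer $t_0$ such that, for all large $H$, some graph on $H$ vertices has $\Omega_q(H^{1+1/q})$ edges and at most $t_0$ paths of length $q$, not necessarily disjoint, between any two vertices.

Suppose that this graph has $x$ edges. Repeatedly isolate any vertex whose degree is positive and below $x/(2H)$. At least half the edges remain. For large $H$, every nonisolated vertex then has degree above $(t_0+2)(q+1)$.

If two vertices were joined by $t_0+1$ paths of some length $j<q$, we could extend them all by one common path of length $q-j$ that avoids their other vertices. This would give $t_0+1$ paths of length $q$ with the same endpoints, which is impossible.

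We thus have a graph $\Gamma=(\Theta,E)$ with $|E|=\Omega_q(H^{1+1/q})$ and at most $t=qt_0$ paths of length at most $q$ between any two vertices. For $q=1$, take the complete graph and $t=1$. Small values of $H$ are covered by enlarging $c_q$.

**The collision.** Use the model (11). It satisfies (6) for small $\eta$. Each pair has an agent with means $0$ and $\eta$, so as $\eta\to0$,
$$R^\star\ge-\log\frac{\sqrt{1+\eta}+\sqrt{1-\eta}}2=(1+o(1))\frac{\eta^2}8.\tag{19}$$

For an edge $e=\{\theta,\theta'\}\in E$ with $\theta<\theta'$, let $b_e$ agree with $u(\theta)-u(\theta')$ on the coordinates $a$ for which $e\in F_a$, and vanish elsewhere. Then
$$\|u(\theta)-u(\theta')-b_e\|_\infty\le\frac1{q+1},\qquad\sum_{e\in E}|b_e(a)|\le|F_a|\le t.$$

Let $g(\xi)=G\xi+g_0$ be any additive map of dimension $m$. Apply Lemma 2, and add $u(\theta)-u(\theta')-b_e$ to the vector that it provides. We obtain an edge $\{\theta,\theta'\}$ and a vector $y$ with
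$$Gy=G\big(u(\theta)-u(\theta')\big),\qquad\|y\|_\infty\le\rho\triangleq\frac1{q+1}+\frac{tm}{|E|}.$$

Define $P\in\Pi_\theta$ and $P'\in\Pi_{\theta'}$ by drawing a fair sign $\sigma$ and then independent observations with respective mean vectors
$$\eta u(\theta)-\sigma(1-\eta)\frac y\rho,\qquad\eta u(\theta')+\sigma(1-\eta)\frac y\rho.$$
All entries lie in $[-1,1]$. Obtain $\nu$ and $\nu'$ by giving $\sigma$ the mean $\eta\rho/(2(1-\eta))$, which is less than one for small $\eta$.

The means of $\nu$ and $\nu'$ are $\eta(u(\theta)-y/2)$ and $\eta(u(\theta')+y/2)$. These have the same image under $G$. By data processing, both divergences are at most that of the biased sign from a fair sign. That divergence is $(1+o(1))\eta^2\rho^2/8$ and does not depend on $G$.

Theorem 1 and (19) give $R_m/R^\star\le(1+o(1))\rho^2$. Letting $\eta\to0$ proves (9). ∎

*Proof of Theorem 3, part ii).* Fix a model satisfying (6). For $e=\{\theta,\theta'\}$, use the single coordinate $S=S_{\mathrm{id}}$. Put $v=\mathbb E_{\bar P}X^2$, and let $V=S_f$ with $f(\tau)=\tau^2$. By Lemma 1, $|X|\le\epsilon$, $|S|\le\epsilon$ and $S^2\le V$.

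A nonnegative additive function is a sum of nonnegative local terms, because its minimum is the sum of the local minima. Applying (6) to each term of $V$ gives
$$\mathbb E_PS^2\le\mathbb E_PV\le e^\epsilon v\qquad\text{for every }\vartheta\in\Theta\text{ and }P\in\Pi_\vartheta.$$

Let $s_\vartheta$ be the mean of $S$ under $\vartheta$. Since $e^y\le1+y+e^\epsilon y^2/2$ for $|y|\le\epsilon$, we have
$$\log\mathbb E_Pe^{\lambda S}\le\lambda s_\vartheta+\tfrac12\lambda^2e^{2\epsilon}v\qquad\text{for }|\lambda|\le1.$$
By (13), every $\nu\in\mathcal K_\vartheta(r)$ satisfies
$$|\mathbb E_\nu S-s_\vartheta|\le\frac r\lambda+\frac{\lambda e^{2\epsilon}v}2\qquad\text{for }0<\lambda\le1.$$
On the other hand,
$$s_\theta-s_{\theta'}=\mathbb E_{\bar P}\big[X(1-e^{-X})\big]\ge e^{-\epsilon}v.$$

If the collision graph of $S$ at level $r$ joins $\theta$ to $\theta'$ by at most $q$ edges, it follows that
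$$e^{-\epsilon}v\le\frac{2qr}\lambda+q\lambda e^{2\epsilon}v.$$
Choosing $\lambda=e^{-3\epsilon}/(2q)$ gives $r\ge e^{-4\epsilon}v/(8q^2)$.

Finally, the function $s\mapsto\log\mathbb E_{\bar P}e^{-sX}$ vanishes at $0$ and $1$, and its second derivative is at most $e^{2\epsilon}v$ on $[0,1]$. Hence $C_e\le e^{2\epsilon}v/8$, and such a path requires $r\ge e^{-6\epsilon}C_e/q^2$.

Lemma 3 a) therefore applies at every level $r<e^{-6\epsilon}R^\star/q^2$. It yields an additive map of dimension at most $18qH^{1+1/q}$ with no collision at that level. Theorem 1 gives (10). ∎
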